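# How Much Heterogeneity Can Normalized Spectral Bisection Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonhomogeneous stochastic block model, edges between two equal communities appear with probability $q$, and an adversary gives each internal pair its own probability in $[p,\bar p]$. Bhaskara, Jha, Kapralov, Manoj, Mazzali and Wrzos-Kaminska proved that unnormalized spectral bisection survives this adversary. They also gave an instance on which normalized spectral bisection misclassifies 24% of the vertices.

We determine exactly how large $\bar p$ may be for the normalized algorithm. The answer depends on the single number $h=q(\bar p-p)/(p^2-q^2)$. When degrees exceed a large constant times $\log n$, the worst-case error rate of cutting the second eigenvector at zero is $0$ for $h<1$, is $\frac12(1-1/h)$ for $1\le h<2$, and is $\frac12$ for $h>2$. Cutting at the median is all-or-nothing: it is exact on every instance for $h<2$, and can be as bad as random guessing for $h>2$. We also find the sharp worst-case threshold for exact recovery by the cut at zero at logarithmic degree. With a different formula for $h$, the same results hold for the adjacency matrix and for regularized and deformed Laplacians.

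## 1 Introduction

Spectral bisection builds a matrix from a graph, computes the eigenvector of its second smallest eigenvalue, and splits the vertices according to the entries of that vector. The usual advice is to normalize the matrix by the degrees [vL07].

The standard test case is the symmetric stochastic block model $\mathsf{SSBM}(n,p,q)$. It has two hidden communities $P_1,P_2$ of size $n/2$, internal edges of probability $p$, and crossing edges of probability $q<p$. For $p=a\log n/n$ and $q=b\log n/n$, the communities can be recovered exactly if $\sqrt a-\sqrt b>\sqrt2$, and cannot if $\sqrt a-\sqrt b<\sqrt2$ [ABH16, MNS16]. The adjacency matrix [AFWZ20] and both Laplacians [DLS21] reach this threshold, so it does not distinguish between them.

Bhaskara et al. [BJKMMW24] found a test that does. They let an adversary raise each internal edge probability to any value up to $\bar p$. The unnormalized Laplacian keeps working for every constant ratio $\bar p/p$. The normalized Laplacian fails on a *nested block example* once $\bar p\ge 3p^2/q$.

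So normalized spectral bisection is known to succeed at $\bar p=p$, and to fail on one instance with much larger $\bar p$. We know of no guarantee in between that holds against every adversary. One obstacle is that the expected matrix can have rank $\Omega(n)$, and after normalization there is no formula for its eigenvectors.

**Question 1.** *Given $p$ and $q$, what is the largest $\bar p$ that normalized spectral bisection tolerates? Beyond that value, how many vertices can the adversary make it misclassify?*

We study both rounding rules that appear in [BJKMMW24].

> **Algorithm 1 (spectral bisection with matrix $M$).** Compute an eigenvector $u_2$ for the second smallest eigenvalue of $M$. Return $\{S,V\setminus S\}$, where $S$ is one of the following.
> - *Sign cut:* $S=\{v:u_2[v]<0\}$.
> - *Sweep cut:* $S$ consists of the $n/2$ vertices with the smallest entries.

**Main contributions.** We answer Question 1 with sharp constants.

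- The sign cut tolerates exactly the range $\bar p<p+(p^2-q^2)/q$. Past this point its worst-case error rate rises continuously from $0$ to $1/4$, and then jumps to $1/2$. Before the jump, the worst instance is a single dense block.
- The sweep cut tolerates exactly twice the increase $\bar p-p$. Its worst-case error rate then jumps from $0$ to $1/2$. For this rule, no instance fails earlier than the nested block example.
- At logarithmic degree we give the worst-case exact recovery threshold of the sign cut in closed form. Every fixed ratio $\bar p/p>1$ makes it strictly worse than the information-theoretic threshold.
- One proof covers a two-parameter family of matrices. It shows that normalizing the adjacency matrix multiplies the tolerated increase by $p/q$, and that regularization gives part of this gain back.

**Outline.** Section 2 states the results and Section 3 explains the arguments. Section 4 compares them with earlier experiments and related work. All proofs are in Appendix A.

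## 2 Models and main results

Graphs are simple and undirected, on $V=\{1,\dots,n\}$, with $n$ a multiple of $4$. We write $A$ for the adjacency matrix and $D$ for the diagonal matrix of degrees.

**Model 1 (nonhomogeneous symmetric stochastic block model [BJKMMW24]).** Let $0<q<p\le\bar p\le1$, and let $\{P_1,P_2\}$ be a bisection of $V$. A distribution $\mathcal D$ belongs to $\mathsf{NSSBM}(n,p,\bar p,q)$ if its edges are independent, each crossing pair has probability $p_{vw}=q$, and each internal pair has some probability $p_{vw}\in[p,\bar p]$.

Throughout, the ratios $q/p$ and $\bar p/p$ are fixed as $n\to\infty$, and $d:=n(p+q)/2$. Two instances play a special role.

- In the **dense block example**, pairs inside one set $S\subseteq P_1$ have probability $\bar p$.
- In the **nested block example** of [BJKMMW24], $P_1$ is split into halves $S_1,S_2$, and pairs inside either half have probability $\bar p$.

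In both, all other internal pairs have probability $p$.

**Definition 2.1 (matrices).** For fixed $\alpha,\beta\in[0,1]$, let $N=\beta D+(1-\beta)dI$ and
$$M_{\mathsf{rw}}=N^{-1}(\alpha D-A),\qquad M_{\mathsf{sym}}=N^{-1/2}(\alpha D-A)N^{-1/2}.$$

All our theorems hold for both versions.

**Definition 2.2 (heterogeneity index).** Let
$$h=\frac{(\bar p-p)\,w}{p^2-q^2},\qquad\text{where } w=\beta q+(1-\alpha)(1-\beta)p .$$

Up to shifts and positive scalings, Definition 2.1 includes the following matrices.

| Matrix | $(\alpha,\beta)$ | $w$ |
|---|---|---|
| Normalized Laplacians (symmetric and random walk) | $(1,1)$ | $q$ |
| Adjacency matrix (as $-A$) | $(0,0)$ | $p$ |
| Laplacian regularized by $D+\tau I$ [QR13], $\tau/d$ fixed | $(0,\frac d{d+\tau})$ | $\frac{dq+\tau p}{d+\tau}$ |
| $\alpha D-A$ (Bethe Hessian [SKZ14] with fixed parameter) | $(\alpha,0)$ | $(1-\alpha)p$ |
| Unnormalized Laplacian | $(1,0)$ | $0$ |

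**Definition 2.3.** The *error rate* of $\{S,V\setminus S\}$ is $\min_i|S\triangle P_i|/n$, which is at most $1/2$. An algorithm is *strongly consistent* on $\mathcal D$ if its error rate is $0$ with probability at least $1-1/n$.

"With high probability" means with probability $1-o(1)$, uniformly over $\mathcal D$.

### 2.1 The worst-case error of the sign cut

**Theorem 1.** *Suppose $h\ne2$. There is a constant $C_0$, depending only on $\alpha,\beta,q/p,\bar p/p$, such that the following hold when $np\ge C_0\log n$ and $n$ is large.*

*(a) If $h<1$, the sign cut is strongly consistent on every $\mathcal D\in\mathsf{NSSBM}(n,p,\bar p,q)$.*

*(b) Let $1\le h<2$ and fix $\varepsilon>0$. On every $\mathcal D$, the error rate is at most $\frac12(1-\frac1h)+\varepsilon$ with high probability. On a suitable dense block example, it is at least $\frac12(1-\frac1h)-\varepsilon$ with high probability.*

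*(c) If $h>2$, the error rate on the nested block example is $\frac12-o(1)$ with high probability.*

For the normalized Laplacian, part (c) sharpens Theorem 3 of [BJKMMW24] in two ways. The error rate rises from 24% to 50%, and the condition $\bar p\ge3p^2/q$ becomes $\bar p>p+2(p^2-q^2)/q$. By part (b), this condition is optimal. For example, at $q=p/2$ they use $\bar p=6p$, whereas the two transitions occur at $2.5p$ and $4p$.

### 2.2 An all-or-nothing transition for the sweep cut

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(a) If $h<2$, the sweep cut is strongly consistent on every $\mathcal D\in\mathsf{NSSBM}(n,p,\bar p,q)$.*

*(b) If $h>2$, its error rate on the nested block example is $\frac12-o(1)$ with high probability.*

Thus for $h$ slightly below $2$, almost half of one community can receive the wrong sign. Even then, the eigenvector ranks every vertex of one community above every vertex of the other.

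### 2.3 The sharp threshold at logarithmic degree

Let $(p,\bar p,q)=(a,\bar a,b)\cdot\log n/n$ for constants $0<b<a\le\bar a$. Let $r\ge1$ be the unique solution of
$$b\Big(r-\frac1r\Big)=(\bar a-a)\Big[(1-\alpha)(1-\beta)+\frac{\beta b}{a+b}\Big(1+\frac1r\Big)\Big].\tag{2.1}$$
For the normalized Laplacian, $r=(\bar a+b)/(a+b)$.

The left side of (2.1) increases in $r$ and the right side does not. At $r=a/b$, the right side is $h$ times the left. Hence $r<a/b$ exactly when $h<1$. Define
$$J(a,b,r)=\max_{t\ge0}\big[a(1-e^{-t})+b(1-e^{rt})\big]=\begin{cases}a+b-(1+r)\,(a/r)^{\frac r{1+r}}\,b^{\frac1{1+r}}&\text{if } r<a/b,\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Suppose $\sqrt a-\sqrt b>\sqrt2$.*

*(a) If $J(a,b,r)>2$, then on every $\mathcal D\in\mathsf{NSSBM}(n,p,\bar p,q)$ the sign cut returns $\{P_1,P_2\}$ with high probability.*

*(b) If $J(a,b,r)<2$, then on some such $\mathcal D$ it fails to do so with high probability.*

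We have $J(a,b,1)=(\sqrt a-\sqrt b)^2$, so the case $\bar a=a$ gives the thresholds of [AFWZ20, DLS21].

The adversary does not move the information-theoretic threshold, since semidefinite programming still attains it [FK01, HWX16]. At fixed ratios, the sign cut therefore needs degrees larger than optimal by the factor $J(a,b,1)/J(a,b,r)$. When $\bar a>a$, this factor exceeds $1$ for every matrix in Definition 2.1 except the unnormalized Laplacian. It diverges as $h\uparrow1$.

For example, the normalized Laplacian is exact at $a=16$, $b=4$. Allowing $\bar a=36$ gives $J<1$, although $h$ is only $1/3$.

### 2.4 Open problems

We do not treat the boundary cases $h=2$ and $J=2$. We do not know the analogue of Theorem 3 for the sweep cut. It would also be useful to allow $q/p\to0$. The identities behind the two transitions remain valid there, but our perturbation constants depend on the ratios.

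## 3 Analysis sketch

Most of the work concerns the expected matrix, where we must optimize over all choices of the $p_{vw}$.

**Where the two transitions come from.** Write $p_{vw}=p+(\bar p-p)U(v,w)$ for internal pairs, with $0\le U\le1$. All crossing probabilities are equal, so each community sees the other only through the mean of the eigenvector there. The eigenvector equation on $P_i$ then takes the form
$$(\kappa+\text{a Laplacian}-\eta\,U)\,y_i=\text{a constant }B_i ,$$
with scalars $\kappa,\eta$ that depend on the eigenvalue. If $B_i>0$, a maximum principle shows that all signs on $P_i$ are correct. If $B_i\le0$, the equation on the other community forces $\eta/\kappa\le h$.

As an averaging operator, $U$ has norm at most $1$, and its quadratic form on mean-zero unit vectors is at most $1/2$. So the operator on the left stays positive definite while $h<1$. It stays positive on mean-zero functions while $h<2$. The dense and nested block examples attain these two bounds.

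**Between the transitions.** For $1<h<2$, wrong signs do occur. We sum the equation over the correctly signed vertices, and also evaluate it at the worst vertex. The first step shows that at least a $1/h$ fraction of the community is correctly signed. Together, the two steps show that a wrong entry is at most $\sqrt{h/2}$ times as large as any entry of the other community. This is why the sweep cut succeeds.

**Logarithmic degree.** A vertex is in effect classified by a vote among its neighbors, weighted by the expected eigenvector. The adversary can make the average weights of the communities differ, by a factor of up to $r$. It can also make the weights vary inside a community. We show that creating variation always costs more in imbalance than it gains.

**From the expected matrix to the sample.** At logarithmic degree, the fluctuation of $D$ is comparable to the eigenvalue gap. We therefore locate eigenvalues by comparing inertias after a diagonal rescaling. We then apply the leave-one-out method of [AFWZ20, DLS21], which [BJKMMW24] extended to expected matrices of high rank.

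## 4 Comparison with earlier numerical trials

We ran no new experiments, but our asymptotic results are consistent with two observations in [BJKMMW24].

Their main experiment uses the nested block example with $p=3q$. They report that the normalized Laplacians and the adjacency matrix break down well before their proven bound $\bar p=9p$. Our transition $h=2$ lies at $\bar p=19p/3$ for the former and at $\bar p=25p/9$ for the latter. The transition at $h=1$ cannot be seen in this example, because for $h<2$ symmetry makes the expected eigenvector constant on each community.

Another experiment plants a clique in one community, with $n=2000$, $p=9/\sqrt n$ and $q=1/\sqrt n$. This is a dense block example with $\bar p=1$. It has $h\approx0.45$ for the normalized Laplacian and $h\approx4.0$ for the adjacency matrix. The failures they report there are those of the adjacency matrix.

### 4.1 Related work

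**Semirandom block models.** The robustness of semidefinite programming to helpful changes goes back to Feige and Kilian [FK01]; see also [HWX16, MPW16]. The closest work to ours is [BJKMMW24], from which we take the model and the nested block example. They compute the normalized spectrum of that example, and its eigenvalue crossing at $h=2$ can be read off from their formulas. Our guarantees over all instances show that this crossing is extremal. Lee, Makur and Singh [LMS26] study a similar adversary for spectral ranking.

**Structure inside communities.** Balakrishnan et al. [BXKS11] and Lei, Li and Lou [LLL20] analyze the unnormalized Laplacian in hierarchical models. There the expected second eigenvector is constant on each community, a property that the other matrices in our family lack. The latter paper also shows numerically that the adjacency matrix can miss the top split.

**The choice of normalization.** Sarkar and Bickel [SB15], Tang and Priebe [TP18], and Park and Hao [PH26] compare normalizations through the fluctuations of the embedding in a given low-rank model. We compare them through the worst case over a class of models of unrestricted rank. The use of nonnegative matrix theory to control the signs of a second eigenvector goes back to Fiedler [Fie75].

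## A Deferred proofs

**Notation in the proofs.** The constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta$ and the fixed ratios, and on $a,b,\bar a$ in Theorem 3.

Let $A^\star=(p_{vw})$, with any values in $[p,\bar p]$ on the diagonal. In the two examples, the diagonal follows the block pattern. A star marks an object built from $A^\star$ instead of $A$. Put $W=A-A^\star$.

For real $\kappa$, define
$$\theta(\kappa)=\alpha(1-\beta)+\beta\kappa,\qquad \Gamma(\kappa)=\kappa dI+\theta(\kappa)(D-dI),\qquad Q(\kappa)=\frac{A-\Gamma(\kappa)}d .$$
Expanding the definitions gives
$$Q(\kappa)=\tfrac1d\,N^{1/2}\big((\alpha-\kappa)I-M_{\mathsf{sym}}\big)N^{1/2},\qquad Q(\kappa')=Q(\kappa)-(\kappa'-\kappa)\tfrac Nd .\tag{A.1}$$

Let $\kappa_j=\alpha-\lambda_j(M_{\mathsf{sym}})$, so that $\kappa_1\ge\kappa_2\ge\cdots$. By Sylvester's law of inertia, the number of positive eigenvalues of $Q(\kappa)$ is $\#\{j:\kappa_j>\kappa\}$. The kernel of $Q(\kappa_2)$ is the second eigenspace of $M_{\mathsf{rw}}$. Multiplying it by $N^{1/2}$ gives that of $M_{\mathsf{sym}}$, so the two versions have the same sign cut.

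We call an instance **stable** if $\kappa_1^\star-\kappa_2^\star\ge c$, $\kappa_2^\star-\kappa_3^\star\ge c$, and the kernel of $Q^\star(\kappa_2^\star)$ is spanned by a vector $x$ with $\|x\|_\infty\le C$ and $\|x\|_2\ge c\sqrt n$.

### A.1 Concentration inequalities

**Lemma A.1** ([LR15, Theorem 5.2]). *Let $A$ be the adjacency matrix of a graph with independent edges. Suppose $n\max p_{vw}\le d'$ and $d'\ge c'\log n$. For each $k>0$ there is $C(k,c')$ such that $\|A-\mathbb EA\|_{\mathrm{op}}\le C(k,c')\sqrt{d'}$ with probability at least $1-n^{-k}$.*

**Lemma A.2.** *Let $d\ge\log n$, and let $x$ be a fixed vector with $\|x\|_\infty\le C$. With probability $1-O(n^{-2})$,*
$$\|W\|_{\mathrm{op}}\le C\sqrt d,\qquad \|W\mathbf 1\|_\infty+\|Wx\|_\infty\le C\sqrt{d\log n}.$$

*Proof.* The matrix $A^\star-\mathbb EA$ is diagonal with entries at most $1$. The first bound therefore follows from Lemma A.1. The second follows from Bernstein's inequality and a union bound over the rows. ∎

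### A.2 Eigenvalues of the expected matrix

Sections A.2–A.5 are deterministic. **In these sections we divide $p,\bar p,q$ by $p+q$**, so that they are constants with $p+q=1$. This does not change $h$. Set
$$\Delta=\bar p-p,\qquad \omega=\frac qp,\qquad \kappa_*=\frac{p^2-q^2}{p},\qquad \eta(\kappa)=\Delta\big(1-\theta(\kappa)\big).$$
Since $1-\kappa_*=\omega$, Definition 2.2 gives
$$\eta(\kappa)=h\kappa_*-\beta\Delta(\kappa-\kappa_*).\tag{A.2}$$

For functions on $P_i$, let $\mathsf E$ denote the uniform average. Write $\langle f,g\rangle=\mathsf E[fg]$ and $\|f\|^2=\mathsf Ef^2$. Write the rescaled internal probabilities as $p+\Delta U(v,w)$, with $U$ symmetric and $0\le U\le1$. For $v\in P_i$, define
$$(U_if)(v)=\mathsf E_{w\in P_i}\,U(v,w)f(w),\qquad u(v)=(U_i1)(v),\qquad L_if=uf-U_if .$$
The operator $L_i$ is a weighted graph Laplacian. The expected degree of $v$ is $D^\star_{vv}=d(1+\Delta u(v))$, so $I\preceq N^\star/d\preceq CI$. Let
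$$T_i=\kappa+\theta\Delta u-\Delta U_i=\kappa+\theta\Delta L_i-\eta U_i,\qquad T_i[f]=\langle f,T_if\rangle,$$
where $\theta=\theta(\kappa)$ and $\eta=\eta(\kappa)$.

For $f=(f_1,f_2)$, the vector $Q^\star(\kappa)f$ equals $p\,\mathsf Ef_1+q\,\mathsf Ef_2-T_1f_1$ on $P_1$, and symmetrically on $P_2$. Hence
$$\mathcal Q(f):=\tfrac2nf^\top Q^\star(\kappa)f=p(\mathsf Ef_1)^2+2q\,\mathsf Ef_1\mathsf Ef_2+p(\mathsf Ef_2)^2-T_1[f_1]-T_2[f_2].\tag{A.3}$$

**Lemma A.3.** *We have $p-q\le\kappa_2^\star<\kappa_1^\star\le1+\Delta$. Moreover, $\theta(\kappa)\in[0,1]$ for all $0\le\kappa\le\kappa_1^\star$.*

*Proof.* At $\kappa=p-q$ we have $\eta\ge0$, so $T_i[1]\le\kappa$. For constant $f_1,f_2$, (A.3) then gives $\mathcal Q(f)\ge q(f_1+f_2)^2\ge0$. These vectors form a plane, so $\kappa_2^\star\ge p-q$.

All off-diagonal entries of $M^\star_{\mathsf{sym}}$ are negative, so $\kappa_1^\star>\kappa_2^\star$ by the Perron–Frobenius theorem. For $\kappa>1+\Delta$ we have $Q^\star(\kappa)\preceq A^\star/d-\kappa I\prec0$, so $\kappa_1^\star\le1+\Delta$.

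Finally, suppose $\theta(\kappa)>1$. Then $\kappa>1$, and so $\Gamma^\star(\kappa)\succ D^\star\succeq A^\star$. This forces $\kappa>\kappa_1^\star$. ∎

From here through Lemma A.9, we evaluate $\theta,\eta,T_i,\mathcal Q$ at $\kappa=\kappa_2^\star$. In particular, $0\le\eta\le\Delta$ and $T_i[1]\le\kappa$.

**Lemma A.4.** *If $h<2$, then $T_i[f]\ge c\|f\|^2-\Delta(\mathsf Ef)^2$ for all $f$. If $h<1$, then $T_i[f]\ge c\|f\|^2$ for all $f$.*

*Proof.* We have $L_i\succeq0$, $0\le U\le1$ and $|U-\frac12|\le\frac12$. Therefore
$$T_i[f]\ge\kappa\|f\|^2-\eta(\mathsf E|f|)^2\ge(\kappa-\eta)\|f\|^2,\qquad T_i[f]\ge\Big(\kappa-\frac\eta2\Big)\|f\|^2-\frac\eta2(\mathsf Ef)^2.\tag{A.4}$$
By (A.2), there is a constant $\varepsilon_0>0$ such that $\kappa\ge\kappa_*-\varepsilon_0$ implies $\kappa-\eta/2\ge\varepsilon_0$. When $h<1$, we can choose it so that this also implies $\kappa-\eta\ge\varepsilon_0$. This proves the lemma for such $\kappa$.

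Now suppose $\kappa<\kappa_*-\varepsilon_0$, and take $i=1$ by symmetry. Let $f\neq0$ and $m=\mathsf E|f|$. The form $\mathcal Q$ has only one positive eigenvalue, so it is not positive definite on the span of $(|f|,0)$ and $(0,1)$. Since $\mathcal Q(0,1)\ge p-\kappa>0$, its determinant on this span is at most zero. Hence
$$pm^2-T_1[|f|]\le\frac{q^2m^2}{p-\kappa}.$$
The off-diagonal entries of $T_1$ are nonpositive, so
$$T_1[f]\ge T_1[|f|]\ge\frac{p(\kappa_*-\kappa)}{p-\kappa}\,m^2\ge\varepsilon_0m^2 .$$
Combining this with the first inequality of (A.4) gives $(\varepsilon_0+\eta)T_1[f]\ge\varepsilon_0\kappa\|f\|^2$. Both claims follow. ∎

### A.3 The second eigenvector of the expected matrix

**Lemma A.5.** *If $h<2$, every instance is stable. Its eigenvector can be scaled as $x=(y_1,-y_2)$, with means $m_1=\mathsf Ey_1=:\rho\in[q/\bar p,\bar p/q]$ and $m_2=\mathsf Ey_2=1$. The functions $T_iy_i$ are the constants*
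$$T_1y_1=B_1:=p\rho-q,\qquad T_2y_2=B_2:=p-q\rho=\kappa_*-\omega B_1.\tag{A.5}$$
*Moreover,*
$$T_i[f]\ge\frac{B_i}{m_i}(\mathsf Ef)^2\ \text{ for all }f,\qquad\text{and in particular}\qquad \frac{B_i}{m_i}\le\kappa.\tag{A.6}$$

*Proof.* By Lemma A.4, $Q^\star(\kappa)\preceq-cI$ on the subspace $\{\mathsf Ef_1=\mathsf Ef_2=0\}$, which has codimension two. By (A.1), $Q^\star(\kappa-c')$ is still negative definite there for a small constant $c'$. Hence $\kappa_3^\star\le\kappa-c'$.

Let $(x_1,x_2)\neq0$ lie in the kernel of $Q^\star(\kappa)$. Then $T_1x_1$ is the constant $p\,\mathsf Ex_1+q\,\mathsf Ex_2$, and symmetrically for $x_2$. Suppose $\mathsf Ex_1=0$. Then $T_1[x_1]=0$, so $x_1=0$ by Lemma A.4. This gives $\mathsf Ex_2=0$, and then $x_2=0$ in the same way. So both means are nonzero.

Since $T_ix_i$ is constant, $x_i$ is $T_i$-orthogonal to the mean-zero functions, on which $T_i$ is positive. Writing $f$ as a multiple of $x_i$ plus a mean-zero function gives
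$$T_i[f]\ge\frac{T_i[x_i]}{(\mathsf Ex_i)^2}(\mathsf Ef)^2 .$$
With $k=\mathsf Ex_2/\mathsf Ex_1$, the two coefficients are $p+qk$ and $p+q/k$. If $k>0$, then (A.3) gives $\mathcal Q(f)\le-q(\sqrt k\,\mathsf Ef_1-\mathsf Ef_2/\sqrt k)^2\le0$ for all $f$. This contradicts $\kappa_1^\star>\kappa$. So $k<0$, which yields the scaling, (A.5) and (A.6).

We have $T_i[y_i]=B_im_i$, so Lemma A.4 gives $B_i/m_i\ge-\Delta$. This is the stated range for $\rho$. The same lemma now gives $\|y_i\|\le C$. The equation
$$(\kappa+\theta\Delta u)\,y_i=B_i+\Delta U_iy_i\tag{A.7}$$
then gives $\|y_i\|_\infty\le C$. Also $\|x\|_2\ge\sqrt{n/2}$, because $m_2=1$.

Finally, $\mathcal Q(y_1,y_2)=\mathcal Q(y_1,-y_2)+4q\rho=4q\rho\ge c$. By (A.1), this implies $\kappa_1^\star\ge\kappa+c$. ∎

In the next two lemmas, label the communities so that $\rho\le1$. Then $B_2\ge p-q$, and we put $\ell=B_2/\kappa\ge c$.

**Lemma A.6 (signs).** *Let $h<2$.*

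*(a) If $B_i>0$, then $y_i\ge B_i/\kappa$ everywhere. In particular, $y_2\ge\ell$.*

*(b) If $h<1$, then $y_1\ge c$ everywhere.*

*(c) If $h\ge1$ and $0<\varepsilon<1$, then $y_1>\varepsilon$ on at least a $1/h-C\varepsilon$ fraction of $P_1$.*

*Proof.* (a) The function $f=y_i-B_i/\kappa$ satisfies $T_if=B_i\eta u/\kappa\ge0$. Write $f=f^+-f^-$. The off-diagonal entries of $T_i$ are nonpositive, so $\langle f^-,T_if^+\rangle\le0$. By (A.6),
$$0\le\langle f^-,T_if\rangle\le-T_i[f^-]\le-\frac{B_i}{m_i}(\mathsf Ef^-)^2 .$$
Hence $f^-=0$.

(b) Lemma A.4 gives $B_1\rho=T_1[y_1]\ge c\rho^2$. Now apply (a).

(c) Let $s$ be the fraction in question. If $B_1>\kappa\varepsilon$, then $s=1$ by (a). Otherwise, (A.5) and (A.6) give $\kappa\ge B_2\ge\kappa_*-C\varepsilon$, and then (A.2) gives $\eta\le h\kappa_*+C\varepsilon$.

Let $X=\max y_1\ge\rho$. At a maximizer we have $L_1y_1\ge0$, so $\kappa X\le B_1+\eta(sX+\varepsilon)$. Hence $\eta s\ge\kappa-C\varepsilon$, and the claim follows. ∎

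The next lemma is the key to Theorem 2. The weight in it is $N^\star_{vv}/d$, which lets us treat both versions of the matrix together.

**Lemma A.7 (wrong entries are small).** *Let $h<2$. Every $v\in P_1$ with $y_1(v)<0$ satisfies*
$$\big(1+\beta\Delta u(v)\big)\,y_1(v)^2\le\frac h2\,\ell^2 .$$

*Proof.* By Lemma A.6(a), we may assume $B_1\le0$. Then $\rho\le\omega$ and $\kappa\ge B_2=\kappa_*+\omega|B_1|$. By (A.2), $\eta\le h\kappa_*$.

*Step 1: summing over the positive entries.* Let $S=\{y_1>0\}$, and let $s$ be its density in $P_1$. Put $m_+=\mathsf Ey_1^+>0$. We have $\langle1_S,L_1y_1\rangle\ge0$, and $U_1y_1\le m_+$ pointwise. Taking the inner product of $T_1y_1=B_1$ with $1_S$ gives
$$s|B_1|\le(\eta s-\kappa)\,m_+ .\tag{A.8}$$
Thus $\eta s\ge\kappa$. It follows that $s\ge1/h>1/2$ and $\kappa\le\eta\le2\kappa_*$.

Let $\Lambda=1+\beta\Delta/2$ and $\chi=2\kappa-\eta$. By (A.2),
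$$\chi=2\Lambda(\kappa-\kappa_*)+(2-h)\kappa_*,\qquad 0<\chi\le\kappa\le2\kappa_* .\tag{A.9}$$

*Step 2: the most negative entry.* Let $Y=-\min y_1>0$. Put
$$g=\kappa-\eta(1-s)=\chi+(\eta s-\kappa)>0,\qquad Y_0=|B_1|/g .$$
At a minimizer we have $L_1y_1\le0$ and $U_1y_1\ge-(1-s)Y$. So $\kappa Y\le|B_1|+\eta(1-s)Y$, which says that $Y\le Y_0$.

*Step 3: bounding $Y_0$.* We have $m_+=\rho+\mathsf Ey_1^-\le\omega+Y_0/2$. So (A.8) implies
$$gY_0/2\le(g-\chi)(\omega+Y_0/2).$$
Hence $\chi Y_0\le2g\omega$. Multiplying by $Y_0$ gives $\chi Y_0^2\le2\omega|B_1|=2(B_2-\kappa_*)$.

The function $t\mapsto(t-\kappa_*)/t^2$ increases on $[\kappa_*,2\kappa_*]$, and $B_2\le\kappa$ both lie in this interval. So $B_2-\kappa_*\le\ell^2(\kappa-\kappa_*)$. Using (A.9),
$$\Lambda Y_0^2\le\ell^2\,\frac{2\Lambda(\kappa-\kappa_*)}{\chi}=\ell^2\Big(1-\frac{(2-h)\kappa_*}{\chi}\Big)\le\frac h2\,\ell^2 .$$

*Step 4: the weight.* Since $|y_1(v)|\le Y_0$, it remains to show that $(1+\beta\Delta u(v))|y_1(v)|\le\Lambda Y_0$. This is immediate if $u(v)\le1-s$. Otherwise, (A.7) gives
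$$\big(\kappa+\theta\Delta u(v)\big)|y_1(v)|\le|B_1|+\Delta(1-s)Y_0=\big(\kappa+\theta\Delta(1-s)\big)Y_0 .$$
Because $\theta\ge\beta\kappa$, the ratio $(1+\beta\Delta t)/(\kappa+\theta\Delta t)$ is nonincreasing in $t\ge0$. Therefore
$$\big(1+\beta\Delta u(v)\big)|y_1(v)|\le\big(1+\beta\Delta(1-s)\big)Y_0\le\Lambda Y_0.\qquad∎$$

### A.4 Exponential moments of the eigenvector

Assume $h<1$, and allow either labeling of the communities. Let $R=p/q$ and
$$\tilde\eta(z)=\eta(p-q/z)=\Delta\big[(1-\alpha)(1-\beta)+\beta q(1+1/z)\big].$$
The function $q(z-1/z)-\tilde\eta(z)$ is strictly increasing on $(0,\infty)$. By (2.1), its zero is $r\in[1,R)$. Put
$$t_1=\frac{\log(R/r)}{1+r},\qquad t_2=rt_1 .$$
The maximum defining $J$ is attained at $t=t_1$.

**Lemma A.8.** *For every instance there is $t\in(0,t_2]$ with $\mathsf Ee^{-ty_1}\le e^{-t_1}$ and $\mathsf Ee^{ty_2}\le e^{t_2}$.*

*Proof.* By Lemma A.6, both $y_i$ are positive. So $\xi_i=U_iy_i/m_i$ takes values in $[0,1]$. Let $\mu_i=\mathsf E\xi_i$. The variance of $\xi_i$ is at most $V_i:=\mu_i(1-\mu_i)$. Put $z=1/\rho$ and $\nu=\eta/\kappa$. Averaging (A.5) gives
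$$\kappa-\eta\mu_1=p-qz,\qquad \kappa-\eta\mu_2=p-q/z.\tag{A.10}$$

*Step 1: variation inside a community.* By (A.10), equation (A.5) can be written as
$$\Big(I+\frac{\theta\Delta}\kappa L_i\Big)\frac{y_i}{m_i}=1+\nu(\xi_i-\mu_i).$$
The inverse of the matrix on the left is doubly stochastic, since $L_i$ is a graph Laplacian. Apply Jensen's inequality, and then $e^s\le1+s+s^2$ for $|s|\le1$. This gives
$$\mathsf E\,e^{sy_i/m_i}\le e^s\,\mathsf E\,e^{s\nu(\xi_i-\mu_i)}\le\exp(s+s^2\nu^2V_i)\qquad\text{whenever }|s|\nu\le1.\tag{A.11}$$

*Step 2: variation reduces the imbalance.* By (A.10), $\kappa\ge p-q/z$, so $\eta\le\tilde\eta(z)$. Also
$$q(z-1/z)=\eta(\mu_1-\mu_2)\le\tilde\eta(z),$$
and hence $z\le r$. The ratio $\tilde\eta(z')/(1+1/z')$ is nondecreasing in $z'$, and equals $q(r-1)$ at $z'=r$. Therefore
$$\tilde\eta(z')\le q(r-1)(1+1/z')\qquad\text{for }0<z'\le r.\tag{A.12}$$
If $z>1$, the last two displays give $z-1\le(r-1)(\mu_1-\mu_2)\le(r-1)(1-V_1-V_2)$. The outer inequality also holds if $z\le1$, since $V_i\le1/4$. With $\gamma=1-1/r$, it reads
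$$z\le r(1-\gamma V_1-\gamma V_2)\le r(1-\gamma V_1)(1-\gamma V_2).\tag{A.13}$$

*Step 3: comparing the two effects.* Since $\kappa\ge p-q$, (A.12) gives $\eta\le\tilde\eta(1)\le2q(r-1)$. Thus $\nu\le2(r-1)/(R-1)\le2r/R$. Also $t_2\le(R-r)/(r+1)$ and $t_2\le\log(R/r)$. Hence
$$\nu^2t_2\le\frac{4(r-1)(R-r)}{(R-1)^2}\cdot\frac{r-1}{r+1}\le\gamma,\qquad \nu t_2\le\frac{2r}R\log\frac Rr\le\frac2e<1 .$$
Choose $s_1=t_1/(1-\gamma V_1)$ and $t=zs_1$. Then $s_1\le t_2$, and (A.13) gives $t\le t_2(1-\gamma V_2)$. Since $ty_1=s_1y_1/m_1$, (A.11) yields
$$\log\mathsf Ee^{-ty_1}\le-s_1(1-\gamma V_1)=-t_1,\qquad \log\mathsf Ee^{ty_2}\le t(1+\gamma V_2)\le t_2.\qquad∎$$

### A.5 The extremal instances

**Lemma A.9 (dense block).** *Let $h<2$, and let the dense block $S$ have density $s>0$ in $P_1$. Then $x=-1$ on $P_2$, and $x$ equals a constant $x_S$ on $S$.*

*(a) If $s\ge1/h+\varepsilon$ with $\varepsilon>0$, then $x\le-c\varepsilon$ on $P_1\setminus S$, and $x_S\ge c$.*

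*(b) If $h<1$ and $s\to1$, then $x_S\to1/r$.*

*Proof.* Permutations inside $S$ or inside $P_2$ preserve the one-dimensional eigenspace and the means of $x$. So they fix $x$, which proves the first claim. Since $U_2=0$, we have $\kappa=B_2=\kappa_*-\omega B_1$. On $P_1\setminus S$ we have $x=B_1/\kappa$.

(a) Here $L_11_S=0$, so $T_1[1_S]=\kappa s-\eta s^2$. By (A.6) and (A.2),
$$\frac{B_1}\rho\le\frac\kappa s-\eta=\kappa_*\Big(\frac1s-h\Big)-\omega B_1\Big(\frac1s+\beta\Delta\Big).$$
Solving for $B_1$ gives $B_1\le-c\varepsilon$. The mean of $x$ on $P_1$ is $\rho$, so $x_S\ge\rho$.

(b) Since $\|x\|_\infty\le C$, we have $x_S=\rho+o(1)$. In (A.10), $\mu_2=0$ and $\mu_1=s^2x_S/\rho=1-o(1)$. So $q(z-1/z)=\tilde\eta(z)+o(1)$, which forces $z=1/\rho\to r$. ∎

**Lemma A.10 (nested blocks).** *If $h>2$, the nested block example is stable, with $x=1_{S_1}-1_{S_2}$. On the span of $1_{P_1}$ and $1_{P_2}$, the matrix $Q^\star(\kappa_2^\star)$ acts as a fixed invertible $2\times2$ matrix.*

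*Proof.* Let $\kappa_0$ solve $2\kappa_0=\eta(\kappa_0)$. By (A.2), $\kappa_0>\kappa_*$. On $P_1$, both $1$ and $x$ satisfy $L_1f=0$ and $U_1f=f/2$. So at $\kappa=\kappa_0$, the operator $T_1$ annihilates both.

It follows that $Q^\star(\kappa_0)x=0$, and that $Q^\star(\kappa_0)$ acts on the span of $1_{P_1},1_{P_2}$ by
$$\begin{pmatrix}p&q\\q&p-\kappa_0\end{pmatrix}.$$
This matrix has determinant $p(\kappa_*-\kappa_0)<0$. On the orthogonal complement of these three vectors, $A^\star$ vanishes and $Q^\star(\kappa_0)\preceq-\kappa_0I$.

So $Q^\star(\kappa_0)$ has one eigenvalue at least $c$, one zero eigenvalue, and all others at most $-c$. By (A.1), $\kappa_2^\star=\kappa_0$ and both gaps are at least a constant. ∎

### A.6 Leave-one-out and bootstrap

We return to the actual probabilities $p,q$ and to the standard inner product on $\mathbb R^V$.

**Lemma A.11.** *Consider a stable instance with $d\ge\log n$. Fix a constant $0<c_0\le(p-q)/(p+q)$. Outside an event of probability $O(n^{-2})$, the following holds whenever all degrees are at least $nq+c_0d$.*

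*The eigenvalue $\kappa_2$ is simple, and $cdI\preceq\Gamma(\kappa_2)\preceq CdI$. A suitable scaling $\hat x$ of the second eigenvector of $M_{\mathsf{rw}}$ satisfies*
$$|\kappa_2-\kappa_2^\star|\le\frac C{\sqrt d},\qquad \|\hat x-x\|_2\le C\sqrt{\frac nd},\qquad \|\Gamma(\kappa_2)\hat x-Ax\|_\infty\le\frac{Cd}{\log d}.$$

*Proof.* Fix a large constant $K$. Call a symmetric nonnegative matrix $A'$ *good* if $\|A'-A^\star\|_{\mathrm{op}}\le K\sqrt d$ and its row sums lie in $[nq+c_0d/2,\,Kd]$. Primes mark objects built from $A'$. Note that $A^\star$ is good.

Let $A^{(v)}$ be $A$ with its $v$th row and column replaced by those of $A^\star$. Then $\|A^{(v)}-A^\star\|_{\mathrm{op}}\le\|W\|_{\mathrm{op}}$, and row sums other than the $v$th change by at most $1$. So under Lemma A.2 and the degree assumption, $A$ and all the $A^{(v)}$ are good.

*Step 1: eigenvalues of a good matrix.* Let $c_1$ be a small constant, and let $|\kappa-\kappa_2^\star|\le c_1$. By stability and Lemma A.3, $\theta(\kappa)\in[0,1]$ and $\kappa_2^\star d\ge d-nq$. Hence every diagonal entry of $\Gamma'=\Gamma'(\kappa)$ and of $\Gamma^\star=\Gamma^\star(\kappa)$ lies in $[(c_0/2-c_1)d,\,Cd]$.

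The rows of $A^\star$ have Euclidean norm at most $Cd/\sqrt n$. Therefore
$$\big\|(\Gamma'^{-1/2}-\Gamma^{\star-1/2})A^\star\big\|_F\le Cd^{-3/2}\,\|(A'-A^\star)\mathbf 1\|_2\,\frac d{\sqrt n}\le C .$$
Together with the bound on $\|A'-A^\star\|_{\mathrm{op}}$, this gives
$$\big\|\Gamma'^{-1/2}A'\Gamma'^{-1/2}-\Gamma^{\star-1/2}A^\star\Gamma^{\star-1/2}\big\|_{\mathrm{op}}\le C/\sqrt d .$$
By (A.1) and stability, all singular values of $\Gamma^{\star-1/2}A^\star\Gamma^{\star-1/2}-I$ are at least $c|\kappa-\kappa_2^\star|$. So $Q'(\kappa)$ and $Q^\star(\kappa)$ have the same inertia whenever $C/\sqrt d\le|\kappa-\kappa_2^\star|\le c_1$. It follows that
$$|\kappa_2'-\kappa_2^\star|\le C/\sqrt d,\qquad \kappa_1'\ge\kappa_2^\star+c_1,\qquad \kappa_3'\le\kappa_2^\star-c_1 .$$

*Step 2: the eigenvector of a good matrix.* Let $x'$ span the kernel of $Q'(\kappa_2')$, and let $|\kappa-\kappa_2^\star|\le c_1/2$. For any $f$, expand $N'^{1/2}f$ in an eigenbasis of $M'_{\mathsf{sym}}$. By (A.1) and Step 1,
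$$\operatorname{dist}(f,\mathbb Rx')\le C\|Q'(\kappa)f\|_2 .$$
With $W'=A'-A^\star$, we have
$$\|Q'(\kappa_2^\star)x\|_2=\tfrac1d\big\|W'x-\theta(\kappa_2^\star)\operatorname{diag}(W'\mathbf 1)x\big\|_2\le C\sqrt{n/d}.$$
So the angle between $\mathbb Rx$ and $\mathbb Rx'$ is $O(d^{-1/2})$. Scale $x'$ so that $\langle x',x\rangle=\|x\|_2^2$. Then $\|x'\|_2\le2\|x\|_2$.

Suppose $f=kx'+e$ also satisfies $\langle f,x\rangle=\|x\|_2^2$. Then $|1-k|\,\|x\|_2\le\|e\|_2$, and so $\|f-x'\|_2\le3\|e\|_2$. For all such $f$ we conclude that
$$\|f-x'\|_2\le C\|Q'(\kappa)f\|_2,\qquad\text{and in particular}\qquad \|x-x'\|_2\le C\sqrt{n/d}.\tag{A.14}$$

Write $\hat x$ and $x^{(v)}$ for the vectors obtained from $A$ and $A^{(v)}$. It remains to prove the entrywise bound.

*Step 3: leaving one vertex out.* Let $m=\|\hat x\|_\infty\ge c$, and let $a_v$ be the $v$th row of $A$. The entries of $Q^{(v)}(\kappa_2)-Q(\kappa_2)$ have absolute sum at most $4\|a_v-a_v^\star\|_1/d\le C$. Apply (A.14) with $A'=A^{(v)}$, $f=\hat x$ and $\kappa=\kappa_2$. Since $Q(\kappa_2)\hat x=0$, we get
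$$\|\hat x-x^{(v)}\|_2\le Cm,\qquad\text{and hence}\qquad \|x^{(v)}-x\|_\infty\le Cm .$$

Let $F_v=\{w:|x^{(v)}_w-x_w|>d^{-1/4}\}$ if $A^{(v)}$ is good, and $F_v=\emptyset$ otherwise. This set is independent of $a_v$, and $|F_v|\le Cn/\sqrt d$ by (A.14). Given $F_v$, the number of neighbors of $v$ in it has mean at most $C\sqrt d$. The probability that this number reaches $k=\lceil10d/\log d\rceil$ is at most
$$(eC\sqrt d/k)^k\le e^{-4d}\le n^{-4}.$$
Exclude these $n$ events. Then for every $v$,
$$|\langle a_v,\hat x-x\rangle|\le\|a_v\|_2\,\|\hat x-x^{(v)}\|_2+|\langle a_v,x^{(v)}-x\rangle|\le Cm\sqrt d+Kd^{3/4}+Cmk\le\frac{Cmd}{\log d}.$$

*Step 4: bootstrap.* We have $\Gamma(\kappa_2)\hat x=Ax+A(\hat x-x)$ and $\|Ax\|_\infty\le Cd$. Thus $cdm\le Cd+Cmd/\log d$, so $m\le C$ for large $n$. Step 3 now gives the entrywise bound. ∎

**Corollary A.12.** *Consider a stable instance with $np\ge C_0\log n$, where $C_0$ is large. With probability $1-O(n^{-2})$, the conclusions of Lemma A.11 hold, and*
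$$\|\hat x-x\|_\infty+\big\|(N/d)^{1/2}\hat x-(N^\star/d)^{1/2}x\big\|_\infty\le\frac C{\sqrt{C_0}}+o(1).$$

*Proof.* By Lemma A.2, every degree is within $C\sqrt{d\log n}$ of $D^\star_{vv}\ge d$. So the degree assumption holds with $c_0=(p-q)/(2p+2q)$.

The entries of $\Gamma(\kappa_2)-\Gamma^\star(\kappa_2^\star)$, of $N-N^\star$ and of $Wx$ are all $O(\sqrt{d\log n})$. Substituting $Ax=\Gamma^\star(\kappa_2^\star)x+Wx$ into the entrywise bound of Lemma A.11 gives the claim. ∎

### A.7 Proofs of main results

#### A.7.1 The sign cut (proof of Theorem 1)

**(a)** By Lemmas A.5 and A.6, the instance is stable, with $x\ge c$ on $P_1$ and $x\le-c$ on $P_2$. For large $C_0$, Corollary A.12 shows that $\hat x$ has the same signs with probability $1-O(n^{-2})$.

**(b)** Fix a small $\delta>0$. Since $\|\hat x-x\|_2^2\le Cn/d$, all but $o(n)$ of the vertices with $|x_v|\ge\delta$ have the same sign in $\hat x$ as in $x$. By Lemma A.6(a) and (c), the error rate is at most $\frac12(1-1/h)+C\delta+o(1)$. Taking $\delta$ small gives the upper bound.

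The lower bound is vacuous for $h=1$. For $h>1$, take a dense block of density $s=1/h+\delta+o(1)<1$. By Lemma A.9(a) and the same $\ell_2$ bound, the sign cut agrees with $\{S,V\setminus S\}$ up to $o(n)$ vertices. Its error rate is therefore $(1-s)/2+o(1)$.

**(c)** By Lemma A.10, Corollary A.12 applies with $x=1_{S_1}-1_{S_2}$. So the sign cut splits $P_1$ in half, up to $o(n)$ vertices. We show that it also splits $P_2$ in half, which gives error rate $\frac12-o(1)$.

Let $f=\hat x-x$, so $\|f\|_2\le C\sqrt{n/d}$. We first bound the sum of $f$ over each community. Put
$$E=Q(\kappa_2)-Q^\star(\kappa_2^\star)=\tfrac1d\big(W-\theta(\kappa_2)\operatorname{diag}(W\mathbf 1)-(\kappa_2-\kappa_2^\star)N^\star\big).$$
The equation $Q(\kappa_2)\hat x=0$ becomes $Q^\star(\kappa_2^\star)f=-Ef-Ex$. Take its inner product with $1_{P_i}$, and bound the two terms on the right.

- We have $\|E1_{P_i}\|_2\le C\sqrt{n/d}$, so $|\langle1_{P_i},Ef\rangle|\le Cn/d$.
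- We have $\langle1_{P_i},N^\star x\rangle=0$. The variables $\langle1_{P_i},Wx\rangle$ and $\langle1_{P_i},\operatorname{diag}(W\mathbf 1)x\rangle$ have mean zero and variance $O(nd)$. By Chebyshev's inequality, $|\langle1_{P_i},Ex\rangle|\le n^{3/4}/\sqrt d$ with high probability.

Both bounds are $o(n/\sqrt d)$. The invertibility statement in Lemma A.10 now gives $\langle1_{P_i},f\rangle=o(n/\sqrt d)$ for $i=1,2$.

For $v\in P_2$, the entry $\hat x_v$ has the sign of
$$(A\hat x)_v=(Ax)_v+(A^\star f)_v+(Wf)_v .$$
The middle term is $q\langle1_{P_1},f\rangle+p\langle1_{P_2},f\rangle=o(\sqrt d)$. Since $\|Wf\|_2\le C\sqrt n$, the last term has absolute value at most $d^{1/4}$ for all but $o(n)$ vertices.

The first terms are independent over $v\in P_2$. Each is a difference of two independent $\mathrm{Bin}(n/4,q)$ variables, with variance $\Theta(d)$. By the central limit theorem and the law of large numbers, each strict sign occurs on a $\frac12-o(1)$ fraction of $P_2$ with high probability. ∎

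#### A.7.2 The sweep cut (proof of Theorem 2)

**(a)** Label the communities so that $\rho\le1$. Consider the two vectors $x$ and $(N^\star/d)^{1/2}x$. By Lemma A.6(a), both are at most $-\ell$ on $P_2$. By Lemma A.7, both are at least $-\sqrt{h/2}\,\ell$ on $P_1$.

In each vector, the communities are therefore separated by a gap of at least $(1-\sqrt{h/2})\,\ell\ge c$. For large $C_0$, Corollary A.12 shows that the second eigenvectors of $M_{\mathsf{rw}}$ and $M_{\mathsf{sym}}$ keep a positive gap with probability $1-O(n^{-2})$. The sweep cut then returns $\{P_1,P_2\}$.

**(b)** By Lemma A.10 and Corollary A.12, for large $C_0$ both eigenvectors rank all of $P_2$ strictly between $S_2$ and $S_1$. The sweep cut then puts exactly half of each community on each side. ∎

#### A.7.3 Logarithmic degree (proof of Theorem 3)

We first check the assumptions of Lemma A.11. We have $d\ge\log n$, since $a+b>2$. Let $t=\frac12\log(a/b)$. A Chernoff bound gives
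$$\Pr\big[\deg(v)\le(b+\varepsilon)\log n\big]\le e\cdot n^{t\varepsilon-H},\qquad H=\tfrac a2(1-e^{-t})+\tfrac b2(1-e^{-t}-2t).$$
Since $\sinh t>t$,
$$H>\tfrac a2(1-e^{-t})+\tfrac b2(1-e^{t})=\tfrac12(\sqrt a-\sqrt b)^2>1 .$$
So for a small constant $c_0$, all degrees exceed $nq+c_0d$ with high probability.

When $h<1$, Lemmas A.5 and A.11 now show that with high probability
$$\Gamma(\kappa_2)_{vv}\,\hat x_v=(Ax)_v+o(\log n)\quad\text{and}\quad\Gamma(\kappa_2)_{vv}>0\qquad\text{uniformly in }v.\tag{A.15}$$

**(a)** Since $J>0$, we have $r<a/b$ and hence $h<1$. Fix $v\in P_1$, and take $t$ from Lemma A.8. On $P_1$ we have $x>0$ and $p_{vw}\ge p$. Therefore
$$\log\mathbb Ee^{-t(Ax)_v}\le\sum_{w\ne v}p_{vw}(e^{-tx_w}-1)\le1+\frac{\log n}2\Big[a(\mathsf Ee^{-ty_1}-1)+b(\mathsf Ee^{ty_2}-1)\Big]\le1-\frac J2\log n .$$
For a small constant $\varepsilon>0$, Markov's inequality gives
$$\Pr\big[(Ax)_v\le\varepsilon\log n\big]\le e\cdot n^{t_2\varepsilon-J/2}=o(1/n).$$

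Exchanging the communities replaces $x$ by $-x/\rho$, where $c\le\rho\le C$. So the same argument applies to $P_2$ with the opposite sign. A union bound and (A.15) complete the proof.

**(b)** Decreasing $\bar a$ only shrinks the family of instances. Moreover, $r$ and $J$ are continuous in $\bar a$, with $r=1$ at $\bar a=a$ and $J=0$ at $r=a/b$. So we may assume that $J<2$ and $r<a/b$, and hence that $h<1$.

Fix a small $\delta>0$ and a set $Z\subset P_1$ of size $\lceil n^{1-\delta}\rceil$. Take the dense block example with $S=P_1\setminus Z$. By Lemma A.9(b), $x=1/r+o(1)$ on $S$ and $x=-1$ on $P_2$.

For $v\in Z$, let $\mathcal E_v$ be the event that $v$ has exactly
$$\big\lfloor(\tfrac a2e^{-t_1}-\delta)\log n\big\rfloor\text{ neighbors in }S\qquad\text{and}\qquad\big\lceil\tfrac b2e^{t_2}\log n\big\rceil\text{ neighbors in }P_2 .$$
These events are independent.

Consider a binomial variable with $\Theta(n)$ trials and mean $(\mu+o(1))\log n$. By Stirling's formula, it takes a given integer value $(k+o(1))\log n$ with probability $n^{-(\mu-k+k\log(k/\mu))+o(1)}$. We have $ae^{-t_1}=rbe^{t_2}$, and so $at_1e^{-t_1}=bt_2e^{t_2}$. At $\delta=0$, the two exponents therefore add up to
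$$\tfrac a2(1-e^{-t_1}-t_1e^{-t_1})+\tfrac b2(1-e^{t_2}+t_2e^{t_2})=\tfrac J2 .$$
Hence $\Pr[\mathcal E_v]\ge n^{-J/2-C\delta-o(1)}$. Since $J<2$, for small $\delta$ some $\mathcal E_v$ occurs with high probability.

Let $v$ be the first such vertex. The edges inside $Z$ are independent of this choice, so $v$ has no neighbor in $Z$ with probability at least $1-p|Z|=1-o(1)$. In that case
$$(Ax)_v=-\big(\delta/r+o(1)\big)\log n ,$$
and (A.15) gives $\hat x_v<0$. By the $\ell_2$ bound in Lemma A.11, $\hat x$ is positive on all but $o(n)$ vertices of $P_1$. So the sign cut separates $v$ from most of its own community. ∎
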